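# INFORMATION DISTANCE AND THE HEISENBERG GROUP

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The dissimilarity of two random variables may be measured by the information distance $H(x|y)+H(y|x)$. With a free choice of variables, one might hope to imitate any low-dimensional table of dissimilarities to within a bounded factor. We show that this is impossible. The examples are the balls $B(R)$ of the discrete Heisenberg group, which have about $R^4$ points and a doubling constant independent of $R$.

Chapter 1 describes these spaces. Put $\Theta=\log R/\log\log R$. In chapter 2 we prove that every representation of $B(R)$ by discrete random variables of finite entropy has distortion at least $c\,\Theta^{1/6}$, whatever the alphabets. Only monotonicity and submodularity of entropy are used. For the rank distance between matrices over any field we obtain $c\,\Theta^{1/4}$, and the exponent $1/4$ is best possible.

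Chapter 3 treats the trace distance between matrices, which includes the case of covariance matrices. There the distortion is at least $c\,\Theta^{1/16}$, whatever the order of the matrices. Each of the three results extends the theorem of Cheeger and Kleiner that the Heisenberg group does not embed in $L_1$. We do not determine the best exponent for general entropies or for the trace distance.

## 1. DISSIMILARITY AND ITS REPRESENTATIONS

### 1.1. INTRODUCTION

Van Emden [8] proved the triangle inequality for
$$D(x,y)=H(x|y)+H(y|x)$$
and for the normed distance $D(x,y)/H(x,y)$. He then took finite subsets of a metric space as his model for classification, in preference to the narrower model of an inner-product space. This leaves a question: how much of the generality of metric spaces can information actually express?

A representation of a metric $\rho$ has *distortion at most $K$* if the representing distance, multiplied by a suitable constant, lies between $\rho/K$ and $\rho$.

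Hutter [11] asked whether the algorithmic information distance of [2] is universal for some natural class of spaces. He and Hou [10] obtained positive and negative embedding results. Bryant and Tupper [3] study the geometry of the corresponding set functions. By a theorem of Mendel and Naor [15], a finite obstruction to almost isometric embedding yields spaces of unbounded distortion. These spaces are grids of growing dimension. We shall consider spaces of bounded dimension, in the sense that every ball is covered by a bounded number of balls of half the radius.

Let $\Gamma=\mathbb Z^2\times\mathbb Z$, with
$$(p,t)(q,s)=(p+q,\;t+s+p\wedge q),\qquad p\wedge q=p_1q_2-p_2q_1 .$$
Put
$$|(p,t)|=\max(|p|,\sqrt{|t|}),\qquad \rho(g,h)=|g^{-1}h|,\qquad B(R)=\{g:|g|\le R\},$$
where $|p|$ is Euclidean length. Then $\rho$ is a left-invariant metric, equivalent to a word metric.

Cheeger and Kleiner [4,5] proved that the distortion of $B(R)$ in $L_1$ is unbounded. Cheeger, Kleiner and Naor [6] obtained a small power of $\log R$, and Naor and Young [16] found the exact order, $(\log R)^{1/4}$. For uniformly convex targets, see [1,13]. Our lower bounds are as follows.

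| Representation | Distance | Distortion at least |
|---|---|---|
| discrete variables of finite entropy | information distance | $c\,\Theta^{1/6}$ (theorem 2.1) |
| matrices over any field | rank of the difference | $c\,\Theta^{1/4}$ (theorem 2.2) |
| real or complex matrices | trace norm of the difference | $c\,\Theta^{1/16}$ (theorem 3.1) |

We know of no earlier proof that the distortion is unbounded in any of these cases.

Each of the three distances represents every finite subset of $L_1$ with distortion arbitrarily close to 1. Indeed, such a metric is a positive combination of cuts, and a cut can be represented by an independent variable or by a diagonal block. Hence [16] gives the upper bound $O((\log R)^{1/4})$ in all three cases.

The proofs for $L_1$ begin with this decomposition into cuts, and for information distance no such decomposition exists, even approximately. For example, let $X$ range over the $k\times k$ matrices over $\mathbb F_2$, and let $\xi,\eta$ be independent uniform vectors. The variables $X\xi+\eta$ have distances proportional to $\operatorname{rank}(X-X')$. The walk that adds a random outer product has spectral gap $1/2$, whereas the mean rank is at least $k/2$. The usual spectral argument therefore gives distortion at least $k/4$ in $L_1$.

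Several of our devices come from earlier work. That horizontal lines are almost geodesic at most scales is the starting point of [5,6,14]. Averaging over the group, and reaching its centre by commutators, occur in [1].

The new step is to condition on a distant point and to turn its direction through half a revolution in small steps. Each step reveals very little about a point directly above the origin. Yet two opposite directions nearly determine that point, so little was unknown about it at the outset.

Throughout, $c>0$ and the constants in $O(\cdot)$ are absolute.

### 1.2. ENTROPY FUNCTIONS

Call a real function $f$ on the non-empty finite subsets of a set an *entropy function* if it is increasing and
$$f(S\cup T)+f(S\cap T)\le f(S)+f(T)\quad\text{whenever } S\cap T\ne\emptyset .$$
Joint Shannon entropy is an example. So is the dimension of a sum of finite-dimensional subspaces. The class is closed under positive combinations, limits, and substitutions $S\mapsto f(\pi S)$, where $\pi$ is any map.

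Let commas denote unions. For non-empty $W$ put
$$H(S|W)=f(S,W)-f(W),\qquad I(S;T|W)=H(S|W)-H(S|T,W).$$
Both quantities are non-negative, $I$ is symmetric in $S$ and $T$, and the usual chain rules hold. The distance $D$ is defined as before. We shall use the identity
$$H(y|a,b)+I(a;b|y)=H(y|a)+H(b|y)-H(b|a),\tag{1.1}$$
and the following consequence of expanding $I(b,a,y;\alpha|W)$:
$$I(y;\alpha|W)\le I(b;\alpha|W)+H(a|W)+H(y|a,b).\tag{1.2}$$

### 1.3. AVERAGING IN THE HEISENBERG GROUP

Write $o$ for the identity, and identify $p\in\mathbb Z^2$ with $(p,0)$. Then $p^k=kp$, and
$$p\,q\,p=2p+q,\qquad [p,q]=p\,q\,p^{-1}q^{-1}=(0,\,2p\wedge q).\tag{1.3}$$

The dilation $\delta(p,t)=(2p,4t)$ is a homomorphism that doubles distances. If $0\le N_0(g)\le|g|$, then a shift of the summation index shows that
$$N(g)=\frac1n\sum_{k=0}^{n-1}2^{-k}N_0(\delta^kg)
\quad\text{satisfies}\quad
2^{-j}N(\delta^jg)\ge N(g)-\frac{j|g|}{n}.\tag{1.4}$$

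**LEMMA 1.1**

For $R\ge4$ there are a subgroup $\Gamma'$ of index $O(R^4)$ and maps $\pi_s:\Gamma\to B(R)$, $s\in[R/2,R]$, with the following properties. Each $\pi_s$ is constant on the cosets $\Gamma'x$ and is the identity on $B(R/2)$. For uniform $s$,
$$E\,\rho(\pi_sx,\pi_sy)\le3\rho(x,y).$$

PROOF. Take $\Gamma'=\delta^q\Gamma$ with $4R\le2^q<8R$. The balls $\gamma B(R)$, $\gamma\in\Gamma'$, are at least $2R$ apart. Put $\pi_sx=\gamma^{-1}x$ on $\gamma B(s)$, and $\pi_sx=o$ elsewhere.

The inequality is clear if $x$ and $y$ lie in different balls $\gamma B(R)$. Otherwise, the probability that exactly one of them lies in a ball $\gamma B(s)$ is at most $2\rho(x,y)/R$. In that event their images are at most $R$ apart. In the contrary event they are at most $\rho(x,y)$ apart. ∎

If the coset $\Gamma'x$ is chosen uniformly, the law of the map $g\mapsto\pi_s(xg)$ is invariant under left translation of $g$. With probability at least $c$ we have $x\in\Gamma'B(R/4)$. On $B(R/4)$ the map is then an isometry that does not depend on $s$.

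Next we need a distant point whose distribution hardly depends on the origin. For $v\in\mathbb Z^2$ and positive integers $L,b$, let
$$\alpha(v,L,b)=v^{-k}\beta .$$
Here $k$ is uniform in $\{0,\dots,L-1\}$, and $\beta$ is independent and uniform in the box $\{(q,s):|q_1|,|q_2|\le b,\ |s|\le b^2\}$. Note that $|\beta|\le2b$.

**LEMMA 1.2**

For $\alpha=\alpha(v,L,b)$, the laws of $g\alpha$ and $\alpha$ differ in total variation by
$$O\left(\frac{|g|}{b}+\frac{|g|^2+L|v||g|}{b^2}\right).$$

PROOF. If $g=(p,t)$, then $gv^{-k}=v^{-k}(p,t+2k\,v\wedge p)$. Left multiplication by the last factor shifts the first two coordinates of $\beta$ by $p$. It shifts the third by at most $|t|+2L|v||p|+2b|p|$. The stated expression bounds the fraction of the box that is moved out of it. ∎

### 1.4. HALF A REVOLUTION

Let $m$ be a sufficiently large power of 2, and put $M=4m$. Let $v_0,\dots,v_M$ be the successive lattice points on the path from $(m,-m)$ up to $(m,m)$ and then left to $(-m,m)$. Put $w_i=v_{i+1}-v_i$ for $i<M$, and $w_M=w_{M-1}$. Then
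$$v_M=-v_0,\qquad v_i\wedge w_i=m .$$
For a function $N$ on $\mathbb Z^2$, define
$$\kappa_i=N(v_i+w_i)+N(v_i-w_i)-2N(v_i).$$

**LEMMA 1.3**

Suppose that $N(2p)\ge2N(p)-1$ and $N(2p+2w)\le2N(p)+3$ whenever $|p|\le2m$ and $|w|=1$. Then the values of $N$ at adjacent lattice points of the disc $|p|\le2m$ differ by at most 2. Every sum of consecutive $\kappa_i$ is at most 8.

PROOF. We have $2N(p+w)-1\le N(2p+2w)\le2N(p)+3$, and the two points may be interchanged. On either of the two straight parts of the path, a sum of consecutive $\kappa_i$ telescopes to two such differences. ∎

## 2. REPRESENTATION BY QUALITATIVE DATA

### 2.1. REDUCTION TO AN INVARIANT SYSTEM

Let $f$ be a left-invariant entropy function on $\Gamma$, and put $N(g)=H(g|o)$. Then
$$H(h|g)=N(g^{-1}h)=\tfrac12D(g,h),$$
so that $N$ is symmetric and subadditive.

Let $\Lambda\ge m$ be a power of 2. Call $f$ *$\Lambda$-regular* if $N(g)\le|g|$ for all $g$, and
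$$N(2^jp)\ge2^j\big(N(p)-1/m\big)\quad\text{for } |p|\le2m,\ \ 1\le2^j\le\Lambda .\tag{2.1}$$
By (1.3), lemma 1.3 applies to such an $N$. In this chapter we put
$$z=(0,2m),\qquad u_i=2v_i .$$

**LEMMA 2.1**

Suppose an entropy function $f_0$ represents $B(R)$ with distortion $K$, and $\log_2R\ge3m^2\log_2\Lambda$. Then some positive combination of substitutions of $f_0$ is $\Lambda$-regular and has $N(z)\ge c\sqrt m/K$.

PROOF. Scale $f_0$ so that its distance lies between $\rho/K$ and $\rho$. With $x$ and $s$ random as in section 1.3, put
$$f_1(S)=\tfrac12E\,f_0(\pi_s(xS)).$$
This function is invariant. Its $N_1$ satisfies $N_1(g)\le|g|$ everywhere, and $N_1(g)\ge c|g|/K$ on $B(R/4)$.

Now take $n=2m^2\log_2\Lambda$ and
$$f(S)=\frac1n\sum_{k<n}2^{-k}f_1(\delta^kS).$$
Then (1.4) gives (2.1). All the points $\delta^kz$ involved lie in $B(R/4)$, which gives the bound on $N(z)$. ∎

It remains to show that $N(z)=O(1)$ when $\Lambda$ is large enough. From now on $f$ is $\Lambda$-regular. The first observation is that $z$ lies almost between $u_i^{-1}$ and $u_i$, for every $i$.

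**LEMMA 2.2**

For $u=u_i$,
$$H(z|u^{-1},u)+I(u^{-1};u|z)\le2\kappa_i+4/m,\qquad I(u^{-1};u|o)\le4/m .$$

PROOF. By (1.1), the first expression equals $N(uz)+N(uz^{-1})-N(4v_i)$. Now
$$uz=(v_i-w_i)(v_i+w_i),\qquad uz^{-1}=(v_i+w_i)(v_i-w_i).$$
Subadditivity and (2.1) give the first bound. By (1.1) again, the second expression is at most $2N(u)-N(4v_i)\le4/m$. ∎

### 2.2. CONDITIONING ON DISTANT POINTS

A *source* of direction $i$ and length $L$ is a random point $\alpha(u_i,L,L/m)$, where $L$ is a power of $m^6$ and $m^6\le L\le\Lambda/2$. A *family* is a non-empty set of independent sources of different lengths. The expectations below refer to the positions of the sources.

Suppose the least length in a family $T$ is $L$. Summing the bounds of lemma 1.2 shows that, for $|g|\le10m$,
$$\text{the laws of } gT \text{ and } T \text{ differ by } O(m^4/L).\tag{2.2}$$

Define
$$\ell_T(g)=E\,[f(g,T)-f(o,T)].$$
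Then
$$\ell_T(g)\le E\,H(g|o,T)\le N(g).\tag{2.3}$$

By invariance, $\ell_T(gh)-\ell_T(g)=\ell_{g^{-1}T}(h)$. The quantity averaged on the right is bounded by $|h|$ in absolute value. So (2.2) gives
$$\ell_T(gh)=\ell_T(g)+\ell_T(h)+O(1/m)\qquad(|g|,|h|\le10m).\tag{2.4}$$
Similarly, for $u=u_i$ we have $H(u^{-1}|o,T)=H(o|u,uT)$. Replacing $uT$ by $T$ gives
$$E\,H(u^{-1}|o,T)=E\,H(u|o,T)-\ell_T(u)+O(1/m).\tag{2.5}$$

The next lemma says that a step towards a known source carries almost no information. A step in the neighbouring direction carries only a second difference.

**LEMMA 2.3**

Let $\alpha$ be a source of direction $i$. Then

a) $\ell_\alpha(u_i)\ge2N(v_i)-O(1/m)\ge N(u_i)-O(1/m)$;

b) $E\,H(u_i^{-1}|o,\alpha)=O(1/m)$;

c) $E\,H(u_{i+1}^{-1}|o,\alpha)\le2\kappa_i+O(1/m)$, if $i<M$.

PROOF. Write $u=u_i$ and $\alpha=u^{-k}\beta$. The average over $k$ telescopes:
$$\ell_\alpha(u)=\frac1L\,E\,[N(\beta^{-1}u^L)-N(\beta^{-1})]\ge\frac{N(u^L)}L-\frac4m .$$
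With (2.1) this proves a). Part b) follows from (2.3) and (2.5).

By (1.3), $(v_i-w_i)\,u_{i+1}\,(v_i-w_i)=u_i^2$. Hence (2.3), (2.4) and a) give
$$\ell_\alpha(u_{i+1})\ge4N(v_i)-2N(v_i-w_i)-O(1/m).$$
Since $N(u_{i+1})\le2N(v_i+w_i)$, part c) follows from (2.3) and (2.5). ∎

**LEMMA 2.4**

Let $T$ be a family. Let $\alpha$ be an independent source of direction $j$, shorter than every member of $T$. Then
$$\ell_{T,\alpha}(u_j)\ge\ell_T(u_j)-O(1/m).$$

PROOF. Put $u=u_j$, and let $\alpha=u^{-k}\beta$ have length $L$. By the definitions and invariance,
$$\ell_T(u)-\ell_{T,\alpha}(u)=E\,[H(\alpha|o,T)-H(u^{-1}\alpha|o,u^{-1}T)].$$
The last entropy is $O(mL)$. By (2.2), the laws of $u^{-1}T$ and $T$ differ by $O(m^{-2}/L)$. As $T$ is independent of $\alpha$, we may replace $u^{-1}T$ by $T$ at a cost $O(1/m)$. The average over $k$ then telescopes to
$$\frac1L\,E\,[H(\beta|o,T)-H(u^{-L}\beta|o,T)]\le\frac2m .\qquad∎$$

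We can now bound what a further source reveals about $z$.

**LEMMA 2.5**

a) In lemma 2.4, suppose that $j=i+1$ and that $T$ contains a source of direction $i$. Then
$$E\,I(z;\alpha|o,T)\le4\kappa_i+2\kappa_{i+1}+O(1/m).$$

b) If $\alpha,\alpha'$ are independent sources of direction $i$, and $\alpha'$ is the shorter, then
$$E\,I(z;\alpha|o,\alpha')\le2\kappa_i+O(1/m).$$

c) If $\alpha$ is a source of direction $i$, then
$$E\,I(z;\alpha|o,u_i^{-1})\le2\kappa_i+O(1/m).$$

PROOF. For $u=u_j$ and any $W$, (1.2) and lemma 2.2 give
$$I(z;\alpha|o,W)\le I(u;\alpha|o,W)+H(u^{-1}|o,W)+2\kappa_j+4/m .\tag{2.6}$$

a) Take $W=T$. By (2.5), (2.3) and lemma 2.4,
$$\begin{aligned}E\,I(u;\alpha|o,T)&=E\,H(u|o,T)-E\,H(u|o,T,\alpha)\\&\le E\,H(u^{-1}|o,T)+\ell_T(u)-\ell_{T,\alpha}(u)+O(1/m)\\&\le E\,H(u^{-1}|o,T)+O(1/m).\end{aligned}$$
By lemma 2.3 c), each of the first two terms on the right of (2.6) therefore has mean at most $2\kappa_i+O(1/m)$.

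b) Take $j=i$ and $W=\alpha'$. The second term has mean $O(1/m)$ by lemma 2.3 b). The first has mean at most
$$N(u)-\ell_{\alpha,\alpha'}(u)\le N(u)-\ell_\alpha(u)+O(1/m)=O(1/m).$$

c) Take $j=i$ and $W=u^{-1}$. The second term vanishes. The first is at most
$$N(u)-H(u|o,u^{-1},\alpha)\le N(u)-H(u|o,\alpha)+H(u^{-1}|o,\alpha).$$
This has mean $O(1/m)$ by (2.3) and lemma 2.3. ∎

### 2.3. THE DISTORTION OF INFORMATION DISTANCE

**THEOREM 2.1**

For $R\ge16$, every representation of $B(R)$ by the distance of an entropy function has distortion at least
$$c\left(\frac{\log R}{\log\log R}\right)^{1/6}.$$

PROOF. Let $f$ be $\Lambda$-regular, with $\Lambda=2m^{6(M+1)}$. For $i=0,\dots,M$, take independent sources $\alpha_i$ of direction $i$ and length $m^{6(M+1-i)}$. Put $T_i=\{\alpha_0,\dots,\alpha_i\}$ and $u=u_0=u_M^{-1}$.

By lemmas 2.2, 2.3 b) and 1.3,
$$E\,H(z|o,T_M)\le H(z|u^{-1},u)+E\,H(u^{-1}|o,\alpha_0)+E\,H(u|o,\alpha_M)=O(1).$$
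By the chain rule and lemmas 2.5 a) and 1.3,
$$E\,H(z|o,\alpha_0)=E\,H(z|o,T_M)+\sum_{i<M}E\,I(z;\alpha_{i+1}|o,T_i)=O(1).$$
Lemma 2.5 c) now gives
$$H(z|o,u^{-1})\le E\,H(z|o,\alpha_0)+E\,I(z;\alpha_0|o,u^{-1})=O(1).$$

The automorphism $(p,t)\mapsto(-p,t)$ preserves regularity, fixes $z$, and interchanges $u$ and $u^{-1}$. Hence also $H(z|o,u)=O(1)$. Finally,
$$\begin{aligned}N(z)&=H(z|o,u^{-1})+I(z;u^{-1}|o)\\&\le H(z|o,u^{-1})+I(u;u^{-1}|o)+H(z|o,u)=O(1).\end{aligned}$$

By lemma 2.1, the distortion is at least $c\sqrt m$ as soon as $\log R$ exceeds a constant times $m^3\log m$. Take the largest admissible power of 2 for $m$. Bounded values of $R$ are covered by adjusting $c$. ∎

### 2.4. LINEAR VARIABLES

The preceding proof retained all earlier sources, and so required $M+1$ different lengths. For subspaces, two lengths suffice. This rests on two inequalities of the common-information type studied in [7,9].

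**LEMMA 2.6**

Let $f$ be a positive combination of dimension functions of subspaces. Then
$$I(z;a_n|o)\le I(a_0;a_n|o)+\sum_{j<n}I(z;a_{j+1}|o,a_j),\tag{2.7}$$
$$H(z|o)\le I(z;a|o)+I(z;b|o)+H(z|a,b)+I(a;b|z).\tag{2.8}$$

PROOF. It suffices to treat one dimension function. For (2.7), pass to the quotient by the subspace belonging to $o$. Let $Z,A_j$ be the images of the other subspaces, and put $U_j=Z\cap A_j$. The space $(U_{j+1}+U_j)/U_j$ injects into
$$\big((Z+A_j)\cap(A_{j+1}+A_j)\big)/A_j ,$$
which has dimension $I(z;a_{j+1}|o,a_j)$. Thus the sum in (2.7) bounds $\dim U_n-\dim(U_n\cap U_0)$. Moreover, $U_n\cap U_0\subset A_n\cap A_0$. This proves (2.7).

Ingleton's inequality [12] for subspaces states that
$$f(o)+f(z)+f(a,b)+f(o,z,a)+f(o,z,b)\le f(o,z)+f(o,a)+f(o,b)+f(z,a)+f(z,b).$$
On expansion, (2.8) is exactly this inequality. ∎

**THEOREM 2.2**

For $R\ge16$, every representation of $B(R)$ by matrices over a field, with distance $\operatorname{rank}(X-X')$, has distortion at least
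$$c\left(\frac{\log R}{\log\log R}\right)^{1/4}.$$
The same holds for finite-dimensional subspaces with distance $\dim(U+V)-\dim(U\cap V)$.

PROOF. The graphs of $X$ and $X'$ are at subspace distance $2\operatorname{rank}(X-X')$, so it suffices to treat subspaces. Apply lemma 2.1 with $\Lambda=2m^{12}$. Lemma 2.6 holds for the resulting $f$.

Take independent sources $\alpha_i$ and $\alpha_i'$ of direction $i$, with lengths $m^{12}$ and $m^6$ respectively. With $u=u_0$, apply (2.7) to the sequence
$$u^{-1},\ \alpha_0,\ \alpha_1',\ \alpha_1,\ \alpha_2',\ \dots,\ \alpha_M',\ \alpha_M,\ u .$$
Lemma 2.5 c) bounds the mean contribution of the first step. Parts a) and b) bound the following steps in alternation. The last step contributes at most $E\,H(u|o,\alpha_M)=O(1/m)$.

By lemmas 1.3 and 2.2 we obtain $I(z;u|o)=O(1)$. By symmetry, $I(z;u^{-1}|o)=O(1)$. Now (2.8) and lemma 2.2 give $N(z)=O(1)$.

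The distortion is therefore at least $c\sqrt m$ once $\log R$ exceeds a constant times $m^2\log m$. ∎

By the upper bound recalled in section 1.1, theorem 2.2 is sharp apart from the factor $(\log\log R)^{1/4}$.

### 2.5. THE NORMED AND THE ALGORITHMIC DISTANCE

**THEOREM 2.3**

With a smaller $c$, the bound of theorem 2.1 also holds for $K$ in each of the following cases.

a) $B(R)$ is represented with distortion $K$ by discrete variables of finite entropy, under the normed distance $d(x,y)=D(x,y)/H(x,y)$.

b) For arbitrarily large $t$ there are binary strings $x_g$, $g\in B(R)$, such that
$$t\rho(g,h)/K-o(t)\le\max\{\mathsf C(x_g|x_h),\mathsf C(x_h|x_g)\}\le t\rho(g,h)+o(t).$$
Here $\mathsf C$ is Kolmogorov complexity and $R$ is fixed.

PROOF. a) At most one variable is constant. Replacing it by an independent bit changes no normed distance. Put $S_s=\{x\in S:H(x)\le s\}$ and
$$f(S)=\int_0^\infty\min(H(S_s),s)\,s^{-2}\,ds .$$
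Truncation of an increasing submodular function preserves both properties, so $f$ is an entropy function. It has the value 1 on single variables.

Let $a=H(x)\le b=H(y)$ and $h=H(x,y)$, so that $b\le h\le2b$. Then
$$f(x,y)-1=(b-a)/b+\ln(h/b).$$
Both this number and $d(x,y)$ lie between $(h-a)/h$ and $2(h-a)/h$. Hence $f$ has distortion at most $4K$.

b) Let $Y$ be the list of all the strings, and put $f_t(S)=-\mathsf C(Y|x_S)/t$. These functions are bounded as $t$ grows. The conditional Kolmogorov–Levin formula is
$$\mathsf C(a,b|w)=\mathsf C(a|w)+\mathsf C(b|a,w)+O(\log(2+\mathsf C(a,b|w))).$$
It gives
$$f_t(S,T)-f_t(S)=\mathsf C(x_T|x_S)/t+o(1).$$
A subsequential limit of $f_t$ is therefore an entropy function, and it has distortion at most $2K$. ∎

## 3. REPRESENTATION BY QUANTITATIVE DATA

### 3.1. THE TRACE DISTANCE

In [8], a covariance matrix of unit trace assigns weights to each orthogonal decomposition of the space. The greatest $\ell_1$-difference between the weights assigned by two such matrices is the trace norm of their difference. We write this norm as $\|\cdot\|$, and we allow arbitrary real or complex matrices.

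The isometry
$$X\mapsto\tfrac12\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$$
reduces the problem to Hermitian matrices. Orthogonal projections will take over the role of conditioning.

Let $A=A_+-A_-$ be the decomposition of a Hermitian matrix into its positive and negative parts. For a projection $P$, put $P^\perp=1-P$ and
$$\theta_P(A)=\|A\|-\operatorname{tr}((2P-1)A)=2\operatorname{tr}(P^\perp A_+)+2\operatorname{tr}(PA_-).\tag{3.1}$$

**LEMMA 3.1**

For projections $P,Q$,
$$\|PAP^\perp\|^2\le\|A\|\,\theta_P(A),\qquad \|PQ^\perp AQ^\perp P\|\le\theta_P(A)+\theta_Q(A).$$

PROOF. Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. From $\|XY\|\le\|X\|_2\|Y\|_2$ we get
$$\|PAP^\perp\|\le\sqrt{\operatorname{tr}A_+\operatorname{tr}(P^\perp A_+)}+\sqrt{\operatorname{tr}A_-\operatorname{tr}(PA_-)} .$$
The first inequality follows by Cauchy–Schwarz.

The left side of the second is at most $\|A_+^{1/2}Q^\perp P\|_2^2+\|A_-^{1/2}Q^\perp P\|_2^2$. The first term is at most $\operatorname{tr}(Q^\perp A_+)$. Since $Q^\perp P=P-QP$, the second is at most $2\operatorname{tr}(PA_-)+2\operatorname{tr}(QA_-)$. Now use (3.1). ∎

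### 3.2. A PROJECTION FOR EACH DIRECTION

Let $F$ be a random 1-Lipschitz map from $\Gamma$ into the Hermitian matrices. Put
$$A(g)=F(g)-F(o),\qquad N(g)=E\|A(g)\| .$$

Call $F$ *$r$-stationary* if, for every $|g|\le r$, replacing $F$ by $F(g\,\cdot)$ changes its law by at most $r^{-2}$ in total variation. We use the same term for $F$ together with some random projections. The condition then refers to the joint law, the projections being left unchanged.

Let $\sigma$ be a subadditive function of a matrix, possibly depending on these projections, with $|\sigma(A)|\le\|A\|$. If $\sum|h_j|\le r$, then $r$-stationarity gives
$$E\,\sigma(A(h_1\cdots h_k))\le\sum_jE\,\sigma(A(h_j))+O(1/r).\tag{3.2}$$
Indeed, moving the $j$-th increment to the origin costs $O(|h_j|/r^2)$. For linear $\sigma$ there is equality up to this error. For a seminorm, any $h_j$ on the right may be replaced by its inverse.

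**LEMMA 3.2**

Let $r$ be a sufficiently large integer, and put $L=r^{12}$. Suppose $F$ is $r^{13}$-stationary. Consider finitely many $v\in\mathbb Z^2$ with $|v|\le r$ and $N(Lv)\ge L(N(v)-\varepsilon)$. Then there are random projections $P_v$ such that
$$E\,\theta_{P_v}(A(v))\le\varepsilon+O(1/r),$$
and such that $F$ together with any two of them is $r$-stationary.

PROOF. For each $v$ take $\alpha=\alpha(v,L,r^9)=v^{-k}\beta$, independently of $F$ and of the others. Let $P_v$ project onto the positive spectral subspace of $F(\alpha v^L)-F(\alpha)$.

This projection is unchanged when $(F,\alpha)$ is replaced by $(F(g\,\cdot),g^{-1}\alpha)$. For $|g|\le r$, the bound in lemma 1.2 is $O(r^{-4})$. This proves the assertion about stationarity.

Put $X=F(\beta v^L)-F(\beta)$. Let $J$ be $+1$ on the positive spectral subspace of $X$, and $-1$ on its complement. For each $k$, replace $F$ by $F(v^k\,\cdot)$, and then sum over $k$. We obtain
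$$E\operatorname{tr}((2P_v-1)A(v))=\frac1L\,E\operatorname{tr}(JA(v^L))+O(1/r).$$
Now $\operatorname{tr}(JX)=\|X\|$, and
$$\|X-A(v^L)\|\le|\beta|+|v^{-L}\beta v^L|=O(r^{11}).$$
Hence the expectation on the left is at least $N(Lv)/L-O(1/r)$. ∎

### 3.3. MAPS THAT ALMOST INCREASE IN ONE DIRECTION

We now use the central element $\zeta=(0,2m^3)$. By (1.3),
$$\zeta=[v_i^m,w_i^m]=[v_i^{m^2},w_i]=[v_i^m,v_{i+1}^m],\tag{3.3}$$
the last expression applying for $i<M$.

**LEMMA 3.3**

Let $F$ be $m^{65}$-stationary, and put $\varepsilon=m^{-5}$. Suppose that
$$N(2^jp)\ge2^j(N(p)-\varepsilon)\quad\text{for }|p|\le2m,\ \ 1\le2^j\le m^{60},$$
and that $E\operatorname{tr}A(v_0)_-\le1$. Then $N(\zeta)=O(m)$.

PROOF. Lemma 1.3 applies, by (1.3) and (3.2). Use lemma 3.2 with $r=m^5$, and write $P_i=P_{v_i}$. Put
$$\lambda_i(g)=E\operatorname{tr}((2P_i-1)A(g)),\qquad \theta_i(g)=N(g)-\lambda_i(g)\ge0 .$$
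Then $\theta_i(v_i)=O(\varepsilon)$.

For a unit vector $w$, apply the linear case of (3.2) to the identity $(v_i-w)(v_i+w)^2(v_i-w)=v_i^4$. This gives
$$\lambda_i(v_i+w)+\lambda_i(v_i-w)=2\lambda_i(v_i)+O(\varepsilon).$$
Consequently
$$\theta_i(v_i+w)\le N(v_i+w)+N(v_i-w)-2N(v_i)+O(\varepsilon).$$
In particular, $\theta_i(v_{i+1})\le\kappa_i+O(\varepsilon)$. Also $\theta_{i+1}(v_i)\le\kappa_{i+1}+O(\varepsilon)$, unless $v_{i+1}$ is the corner of the path. At the corner the bound is $4+O(\varepsilon)$. Thus
$$\sum_{i<M}\big(\theta_i(v_{i+1})+\theta_{i+1}(v_i)\big)=O(1).\tag{3.4}$$

Write $\Delta=A(\zeta)$. Lemma 3.1 gives
$$E\|P_iA(v_i)P_i^\perp\|=O(\sqrt{m\varepsilon})=O(m^{-2}).$$
By (3.2) and the second commutator in (3.3),
$$E\|P_i\Delta P_i^\perp\|=O(1).\tag{3.5}$$

Next put $P=P_i$ and $Q=P_{i+1}$. The third commutator and lemma 3.1 give
$$E\|PQ^\perp\Delta Q^\perp P\|\le2m\big(\theta_i(v_{i+1})+\theta_{i+1}(v_i)\big)+O(m\varepsilon).\tag{3.6}$$
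Splitting $\Delta$ into blocks with respect to $Q$, we have
$$\|P\Delta P\|\le\|Q\Delta Q\|+\|PQ^\perp\Delta Q^\perp P\|+2\|Q\Delta Q^\perp\| .$$
Take expectations and sum over $i$. By (3.4), (3.5) and (3.6),
$$E\|P_0\Delta P_0\|\le E\|P_M\Delta P_M\|+O(m).\tag{3.7}$$

We now use the last hypothesis. We have
$$\|P_0^\perp A(v_0)P_0^\perp\|\le\operatorname{tr}(P_0^\perp A(v_0)_+)+\operatorname{tr}A(v_0)_- ,$$
$$\|P_MA(v_M)P_M\|\le\operatorname{tr}(P_MA(v_M)_-)+\operatorname{tr}A(v_M)_+ .$$
Since $v_M=-v_0$, stationarity gives $E\operatorname{tr}A(v_M)_+\le1+O(\varepsilon)$. By (3.1), both right sides therefore have mean $O(1)$. The first commutator in (3.3) yields
$$E\|P_0^\perp\Delta P_0^\perp\|=O(m),\qquad E\|P_M\Delta P_M\|=O(m).$$
Together with (3.5) and (3.7), this bounds all four blocks of $\Delta$ with respect to $P_0$. ∎

### 3.4. THE DISTORTION OF TRACE DISTANCE

**THEOREM 3.1**

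For $R\ge16$, every representation of $B(R)$ by real or complex matrices under the trace norm has distortion at least
$$c\left(\frac{\log R}{\log\log R}\right)^{1/16}.$$

PROOF. Let $\Phi$ be a Hermitian representation with distances between $\rho/K$ and $\rho$. With $x$ random as in section 1.3, put
$$F_0(g)=\tfrac13E_s\Phi(\pi_s(xg)).$$
This map is 1-Lipschitz and exactly stationary. Its $N_0$ satisfies $N_0(g)\ge c|g|/K$ on $B(R/4)$.

Set
$$n_2=120\,m^6\log_2m,\qquad r=2^{n_2}m^{65},\qquad n_1=24\,m^2\log_2r .$$
Let $F(g)=2^{-j}F_0(\delta^jg)$, with $j$ independent and uniform in $\{0,\dots,n_1-1\}$. By (1.4), lemma 3.2 applies to $F$ and $v_0$ with $\varepsilon=1/m$. It provides a projection $P$ with
$$E\,\theta_P(A(v_0))\le2/m .$$

Let $k$ be independent and uniform in $\{0,\dots,n_2-1\}$. Consider the random maps
$$G^+(g)=2^{-k}PF(\delta^kg)P,\qquad G^-(g)=-2^{-k}P^\perp F(\delta^kg)P^\perp .$$
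Both satisfy the hypotheses of lemma 3.3:

- They are 1-Lipschitz, and they are $m^{65}$-stationary because $(F,P)$ is $r$-stationary.
- The condition on $N(2^jp)$ follows from (1.4) and the choice of $n_2$.
- For $G^+$, apply (3.2) to $\delta^kv_0=v_0^{2^k}$ and $\sigma(A)=\operatorname{tr}(PAP)_-$. Since $\sigma(A)\le\operatorname{tr}(PA_-)\le\theta_P(A)/2$, the mean trace of the negative part is $O(1/m)$. For $G^-$, use $\operatorname{tr}(P^\perp A_+)$ in the same way.

Hence both diagonal blocks of $2^{-k}A(\delta^k\zeta)$ have mean norm $O(m)$.

For the other two blocks, lemma 3.1 gives $E\|PA(v_0)P^\perp\|=O(1)$. Apply (3.2) to
$$\delta^k\zeta=[v_0^{2^km},w_0^{2^km}].$$
This shows that the off-diagonal blocks of $2^{-k}A(\delta^k\zeta)$ also have mean norm $O(m)$. Therefore
$$E\,2^{-j-k}N_0(\delta^{j+k}\zeta)=O(m).$$

If $2^{n_1+n_2}|\zeta|\le R/4$, the left side is at least $cm^{3/2}/K$. As $n_1+n_2=O(m^8\log m)$, we obtain $K\ge c\sqrt m$ once $\log R$ exceeds a constant times $m^8\log m$. ∎

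A finite set of trace-class operators can be approximated by matrices. Theorem 3.1 therefore holds for the trace class as well.

### 3.5. CONCLUDING REMARK

The metric model of classification is strictly wider than the information model. This remains true when the dimension is bounded and any fixed distortion is tolerated. Quantitative data compared in trace distance are subject to the same limitation.

For the rank distance, the least distortion of $B(R)$ is $(\log R)^{1/4+o(1)}$. For Shannon entropy our bounds place the exponent between $1/6$ and $1/4$, and for the trace distance between $1/16$ and $1/4$. Whether either of these represents the Heisenberg group substantially better than $L_1$ is left open.

## REFERENCES

[1] T. Austin, A. Naor and R. Tessera, Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups Geom. Dyn.* 7 (2013).

[2] C. H. Bennett, P. Gács, M. Li, P. M. B. Vitányi and W. H. Zurek, Information distance. *IEEE Trans. Inform. Theory* 44 (1998).

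[3] D. Bryant and P. F. Tupper, Submodular and strongly submodular functions and diversities. arXiv:2608.11468 (2026).

[4] J. Cheeger and B. Kleiner, Differentiating maps into $L^1$, and the geometry of BV functions. *Ann. of Math.* 171 (2010).

[5] J. Cheeger and B. Kleiner, Metric differentiation, monotonicity and maps to $L^1$. *Invent. Math.* 182 (2010).

[6] J. Cheeger, B. Kleiner and A. Naor, Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Math.* 207 (2011).

[7] R. Dougherty, C. Freiling and K. Zeger, Linear rank inequalities on five or more variables. arXiv:0910.0284 (2009).

[8] M. H. van Emden, *An Analysis of Complexity*. Mathematical Centre Tracts 35, Amsterdam (1971).

[9] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity. *J. Comput. System Sci.* 60 (2000).

[10] F. Hou, Complete bipartite embeddings, lattice non-embeddability, and non-Euclidean powers of information distance. arXiv:2609.38919 (2026).

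[11] M. Hutter, Properties of algorithmic information distance. *IEEE Trans. Inform. Theory* 71 (2025).

[12] A. W. Ingleton, Representation of matroids. In *Combinatorial Mathematics and its Applications*, Academic Press (1971).

[13] V. Lafforgue and A. Naor, Vertical versus horizontal Poincaré inequalities on the Heisenberg group. *Israel J. Math.* 203 (2014).

[14] J. R. Lee and P. Raghavendra, Coarse differentiation and multi-flows in planar graphs. *Discrete Comput. Geom.* 43 (2010).

[15] M. Mendel and A. Naor, Metric cotype. *Ann. of Math.* 168 (2008).

[16] A. Naor and R. Young, Foliated corona decompositions. *Acta Math.* 229 (2022).
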